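# Limits of Lower Bounds based on Signed Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher order lower bounds on a partition function replace the Boltzmann weight by a smaller function that can be summed exactly. We ask how far this approach can improve on mean field theory. For every Boltzmann machine, a pointwise lower bound made of $M$ factorized terms of arbitrary sign improves the best mean field bound on $\log Z$ by at most $2\sigma\sqrt{\log 2M}+\log 2M$, where $\sigma^2$ is the sum of the squared weights. For $N$ neurons, zero thresholds and a weight matrix of norm at most one, this rate is attained up to a factor $O(\sqrt{\log N})$ when $N^{C}\le M\le e^{\sigma^2}$, with $C$ an absolute constant. For the SK-model at any fixed temperature, with high probability, pointwise lower and upper bounds both miss $Z$ by an exponential factor unless they have exponentially many terms. The same holds for the bond dimension of tree tensor networks with signed entries. A version of the first result holds for arbitrary energy functions of binary neurons.

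## 1 INTRODUCTION

The mean field bound follows from replacing the exponential function by a tangent. In (Leisink and Kappen, 2001) and (Leisink and Kappen, 2002) the tangent is replaced by polynomials of higher order, with the aim of reaching arbitrary precision. The improvement is large for small networks, and several freedoms remain unused. The reference distribution can be changed, it need not be factorized, and the variational parameters may depend on the state. All these variants sum a tractable function that lies below the Boltzmann weight. In this article we bound what such functions can achieve, however they are found.

For positive terms the answer is known: a mixture of $M$ factorized distributions gains at most $\log M$ over mean field (Jaakkola and Jordan, 1998). Higher order bounds contain negative terms, and negative terms can make representations much shorter (Glasser et al., 2019; Loconte et al., 2024). Work on the mean field error, such as (Jain et al., 2019) and (Eldan, 2020), estimates the whole gap to $\log Z$, rather than the part of it that a short expansion can recover. In (Jain et al., 2018) a model with a large error is constructed for each family of trial distributions with suitable closure properties. Our main inequality concerns signed functions and holds for every weight matrix.

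In section 2 we define the class of bounds. In section 3 we show that each signed expansion is dominated by an ordinary variational bound whose distribution carries little information across any cut of the network.

Section 4 contains the main step. If a distribution has mutual information $I$ across a random cut, its variational bound for a Boltzmann machine exceeds mean field by at most $2\sigma\sqrt I+I$, where $\sigma^2=\sum_{i<j}w_{ij}^2$. The factor 2 is optimal. For zero thresholds and a weight matrix of norm at most one, we also construct polynomials that nearly attain the resulting limit. When $\sigma^2$ is of order $N$, polynomially many signed terms then gain about $\sqrt N$, whereas positive terms gain $O(\log N)$.

In section 5 we treat tensor networks and sum-product circuits for dense weights, and apply the results to the SK-model. For general circuits we need a limit on the amount of cancellation. Section 6 deals with other graphical models. No complexity assumptions are used.

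## 2 THE CLASS OF LOWER BOUNDING FUNCTIONS

Let $H$ be a real function of $s\in\{-1,1\}^N$, extended multilinearly to $[-1,1]^N$, and let $Z=\sum_s e^{H(s)}$. We write $S$ for entropy, with natural logarithms. Every distribution $\nu$ gives the variational bound

$$\mathcal L(\nu)=\mathbb E_\nu H+S(\nu)\le\log Z, \tag{1}$$

with equality for $\nu=e^H/Z$. The best factorized distribution gives

$$F_{\rm MF}=\max_{m\in[-1,1]^N}\Big(H(m)+\sum_i S_1(m_i)\Big), \tag{2}$$

where $S_1(m)$ is the entropy of one neuron with mean $m$.

A *minorant* is a real function $f$ with $f(s)\le e^{H(s)}$ for all $s$ and $B(f)=\sum_s f(s)>0$. It gives the bound $B(f)\le Z$. We call $\log B(f)-F_{\rm MF}$ its *gain*.

Write $\|f\|_1=\sum_s|f(s)|$. For a set $U$ of neurons, $\operatorname{rank}_U f$ is the rank of $f$ as a matrix with rows $s_U$ and columns $s_{U^c}$. We consider three kinds of exactly summable functions.

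* A *signed expansion* with $M$ terms is a function $f(s)=\sum_{r=1}^M\prod_i f_{ri}(s_i)$. The factors are arbitrary, and may be complex if the sum is real. Then $\operatorname{rank}_U f\le M$ for every $U$.

* A *tree network* of bond dimension $M$ comes with a tree of maximum degree three whose leaves are the neurons. We require $\operatorname{rank}_U f\le M$ whenever $U$ is the set of leaves on one side of an edge. This includes matrix product states in any order of the neurons.

* A *circuit* with $M$ gates is built from real functions of one neuron, real linear combinations of gates on the same set of neurons, and products of two gates on disjoint sets. The output gate involves all neurons. Let $f^{\rm abs}$ be the output when all inputs and coefficients are replaced by their absolute values. The *cancellation* is $\Gamma=\|f^{\rm abs}\|_1/\|f\|_1\ge1$.

No limit on cancellation is imposed for the first two kinds.

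The bounds of (Leisink and Kappen, 2002) use $f=e^{\tilde H}B_K(H-\tilde H)$ with $K$ even, where $B_0=0$ and

$$B_{k+2}(x)=e^{\mu_k}(1+x-\mu_k)+\int_{\mu_k}^x(x-t)B_k(t)\,dt. \tag{3}$$

Thus $f$ is a sum of $K/2$ functions $e^{\tilde H+\mu_k}$, each multiplied by a polynomial of degree below $K$ in $H-\tilde H$ and the parameters. For $1\le k\le N$, the number of monomials in $s$ of degree at most $d$ is

$$\sum_{j\le d}\binom Nj\le\Big(\frac Nk\Big)^d\Big(1+\frac kN\Big)^N\le\Big(\frac Nk\Big)^de^k. \tag{4}$$

Suppose that $H$ is quadratic and $K\le N$. If $\tilde H$ and the $\mu_k$ are affine functions of $s$, then $f$ is a signed expansion with

$$M\le K(eN/K)^{2K}. \tag{5}$$

They may also be quadratic functions on a common graph of treewidth $t$. Attach each neuron as a leaf to a bag containing it in a tree decomposition, copying bags to keep the degree at most three. Across any tree edge, each exponential factorizes once the at most $t+1$ separator neurons are fixed. So $f$ is a tree network, with bond dimension at most $2^{t+1}$ times the right hand side of equation 5. In both cases $\log M=o(N)$ if $K$ and $t$ are $o(N)$.

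## 3 REMOVING THE SIGNS

Let $X$ have distribution $\nu$, and let $I_\nu(U)$ be the mutual information between $X_U$ and $X_{U^c}$. We say that $\nu$ is *$\kappa$-dominated* by $f$ if $\nu\le\kappa|f|/\|f\|_1$ everywhere.

**Lemma 1.** *If $\nu$ is $\kappa$-dominated by $f$, then $I_\nu(U)\le\log(\kappa\operatorname{rank}_U f)$ for every $U$. For every minorant $f$ there is a distribution $\nu$ that is 2-dominated by $f$ and has $\mathcal L(\nu)\ge\log B(f)$.*

*Proof.* Write $f(x,y)$ for the matrix and $r$ for its rank. Choose $e_1,\dots,e_r$ in the row space, each of $\ell_1$ norm one, with maximal absolute determinant in some fixed basis. This is an Auerbach basis; a similar use of such bases is made in (Langberg and Schulman, 2010). By Cramer's rule, each coordinate of a vector in this basis is bounded by the $\ell_1$ norm of that vector. Hence

$$|f(x,y)|\le\|f(x,\cdot)\|_1\sum_{k=1}^r|e_k(y)|=r\,\|f\|_1\,\pi(x)\pi'(y), \tag{6}$$

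where $\pi$ and $\pi'$ are probability distributions. Mutual information is the smallest Kullback-Leibler divergence to a product distribution, so $I_\nu(U)\le\mathrm{KL}(\nu\|\pi\otimes\pi')\le\log\kappa r$.

For the second claim, let $f_+=\max(f,0)$ and $\nu=f_+/\|f_+\|_1$. On the support of $\nu$ we have $H-\log\nu\ge\log\|f_+\|_1\ge\log B(f)$. Moreover $\|f\|_1=2\|f_+\|_1-B(f)\le2\|f_+\|_1$. ∎

We define $I(\nu)$ as the average of $I_\nu(U)$ over all $2^N$ sets $U$. Averages of this kind were introduced in (Tononi et al., 1994). For a signed expansion with $M$ terms, lemma 1 gives a distribution with $I(\nu)\le\log2M$.

Distributions with small total correlation or small dual total correlation are known to be close to mixtures of factorized ones (Austin, 2020). That theory does not suffice here. Take a parity constraint on half of the neurons and force the other half to be equal. This distribution is a signed expansion with four terms, yet both correlations are of order $N$. We therefore work with $I(\nu)$ directly.

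## 4 BOLTZMANN MACHINES

In this section and the next,

$$H(s)=\sum_{i<j}w_{ij}s_is_j+\sum_i\theta_is_i,\qquad\sigma^2=\sum_{i<j}w_{ij}^2. \tag{7}$$

The matrix $w$ is symmetric with zero diagonal, and $\|w\|$ is its operator norm.

**Theorem 1.** *For all weights and thresholds and every distribution $\nu$,*

$$\mathcal L(\nu)\le F_{\rm MF}+2\sigma\sqrt{I(\nu)}+I(\nu). \tag{8}$$

*Consequently, every minorant that is a signed expansion with $M$ terms satisfies*

$$\log B(f)\le F_{\rm MF}+2\sigma\sqrt{\log2M}+\log2M. \tag{9}$$

The proof conditions on a random set of neurons, as in (Montanari, 2008), (Raghavendra and Tan, 2012) and (Jain et al., 2019). Freezing these neurons would lose their entropy. Instead we give every neuron, revealed or not, its mean as predicted from the *other* revealed neurons. This allows us to reveal a constant fraction of the network. The associated entropies are the EXIT functions of coding theory (Méasson et al., 2008).

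*Proof.* Let $X\sim\nu$. Independently, let $T$ contain each neuron $i$ with probability $p_i$, all choices being independent. Put

$$m_i^T=\mathbb E[X_i\mid X_{T\setminus i}],\qquad\Phi(\vec p)=\mathbb E_T\,S(X_T). \tag{10}$$

The function $\Phi$ is multilinear. Its derivatives are, for $i\ne j$,

$$\partial_i\Phi=\mathbb E_T\,S(X_i\mid X_{T\setminus i})=\mathbb E\,S_1(m_i^T),\qquad-\partial_i\partial_j\Phi=I_{ij}\ge0, \tag{11}$$

where $I_{ij}$ is the mutual information of $X_i$ and $X_j$ given $X_{T\setminus\{i,j\}}$, averaged over $T$.

We compare $\mathbb EH(X)$ with $\mathbb EH(m^T)$. The threshold terms agree, since $\mathbb Em_i^T=\mathbb EX_i$. For a pair $i,j$, condition on $T\setminus\{i,j\}$ and the values of $X$ there. Let $a_i,a_j$ be the conditional means, $v_i,v_j$ the variances and $c$ the covariance. Since $X_j$ is binary,

$$m_i^T=a_i+\mathbf 1_{j\in T}\,\frac{c}{v_j}(X_j-a_j),$$

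and likewise for $m_j^T$. The conditional expectation of $X_iX_j-m_i^Tm_j^T$ is therefore

$$c\Big(1-p_ip_j\frac{c^2}{v_iv_j}\Big). \tag{12}$$

If a variance vanishes, then $c=0$ and the fractions are read as zero. As $c^2\le v_iv_j$, expression 12 is at most $|c|$ in absolute value.

The conditional joint distribution has $\ell_1$ distance $|c|$ from the product of its marginals. Pinsker's inequality thus gives $\mathbb Ec^2\le2I_{ij}$. Inserting $m^T$ in equation 2 and averaging, we obtain for every $\vec p$

$$\mathcal L(\nu)\le F_{\rm MF}+\Big(S(\nu)-\sum_i\partial_i\Phi\Big)+\sum_{i<j}|w_{ij}|\sqrt{2I_{ij}}. \tag{13}$$

Now take all $p_i$ equal to $p$. Write $\phi(p)=\Phi(p,\dots,p)$ and $D(p)=-\phi''(p)=2\sum_{i<j}I_{ij}$. We have $\phi(0)=0$ and $\phi(1)=S(\nu)$. Integration by parts gives

$$I(\nu)=2\phi(\tfrac12)-\phi(1)=\int_0^1\min(u,1-u)\,D(u)\,du, \tag{14}$$

$$S(\nu)-\phi'(p)=\int_0^1(u-\mathbf 1_{u>p})\,D(u)\,du. \tag{15}$$

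Average equation 13 over $p$ with density $4\min(p,1-p)$. By Cauchy-Schwarz its last term is at most $\sigma\sqrt{D(p)}$. By equation 14 and concavity, the average of this is at most $2\sigma\sqrt{I(\nu)}$.

The kernel in equation 15 averages to $u-\Pr(p<u)$. This is at most $u$ for $u\le\frac12$. For $u\ge\frac12$ it equals $(1-u)(1-2u)\le0$. The entropy term is therefore at most $I(\nu)$, which proves equation 8. Lemma 1 then gives equation 9. ∎

Equation 8 also covers trial distributions $\nu\propto|g|^2$, where $g$ is a sum of $M$ complex factorized terms. For these, lemma 1 gives $I(\nu)\le2\log M$.

We now examine tightness. If $\theta=0$ and $\|w\|\le1$, then $F_{\rm MF}=N\log2$, because $S_1(m)\le\log2-m^2/2$. Take $n$ disjoint pairs with unit weights. Let $\nu$ make the pairs independent, each with zero means and correlation $\rho$. As $\rho\downarrow0$,

$$\mathcal L(\nu)-F_{\rm MF}\sim n\rho,\qquad I(\nu)\sim n\rho^2/4,\qquad\sigma=\sqrt n.$$

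So the factor 2 in equation 8 cannot be lowered, even if the last term is multiplied by a constant. Equation 9 is nearly attained as well.

**Theorem 2.** *There are absolute constants $c,k_0>0$ with the following property. If $\theta=0$, $\|w\|\le1$ and $k$ is an integer with $k_0\le k\le\sigma^2$, then some polynomial in $H$ of degree $2k+1$ is a minorant with gain at least $c\sigma\sqrt k$. It is a signed expansion with at most $(eN/k)^{4k+2}$ terms.*

*Proof.* Averages and $L^r$ norms refer to the uniform distribution. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) gives $\Pr(|H|>t)\le2\exp(-c'\min(t^2/\sigma^2,t))$ for an absolute $c'>0$. Hence $\|H\|_{L^r}\le C_0(\sigma\sqrt r+r)$ for $r\ge1$, with an absolute $C_0\ge1$. Put

$$\lambda=\frac{\sqrt k}{12eC_0\sigma}\le\frac12,\qquad a=\frac{\lambda\sigma^2}{96},\qquad R=\sum_{j=0}^k\frac{(\lambda H/2)^j}{j!}.$$

As in the classical moment problem, we use a linear factor times a square:

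$$f=e^{(1-\lambda)a}(H-a)R^2. \tag{16}$$

If $H\le a$, then $f\le0$. If $H>a$, then $R^2\le e^{\lambda H}$ and $H-a\le e^{(H-a)/2}\le e^{(1-\lambda)(H-a)}$. In both cases $f\le e^H$.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda H}$. The appendix shows that $\Lambda(\lambda)\ge\lambda^2\sigma^2/48$. By convexity $\Lambda'(\lambda)\ge\Lambda(\lambda)/\lambda\ge2a$, so

$$\mathbb E\,(H-a)e^{\lambda H}=(\Lambda'(\lambda)-a)e^{\Lambda(\lambda)}\ge a. \tag{17}$$

It remains to control the truncation. Using $j!\ge(j/e)^j$, we find for $j\ge1$

$$\Big\|\frac{(\lambda H/2)^j}{j!}\Big\|_{L^4}\le\Big(\frac{\sqrt{k/j}+2}{12}\Big)^j.$$

This is at most $4^{-j}$ for $j\ge k$, and at most $4^{-j}(k/j)^{j/2}\le4^{-j}2^k$ for $j\le k$. Thus $\|e^{\lambda H/2}-R\|_{L^4}\le4^{-k}$ and $\|e^{\lambda H/2}+R\|_{L^4}\le3\cdot2^k$.

By Hölder's inequality, replacing $e^{\lambda H}$ by $R^2$ changes the left side of equation 17 by at most $3\cdot2^{-k}(\sigma+a)$. Now $a$ is a fixed multiple of $\sigma\sqrt k$, and $\sigma\sqrt k\ge k$. For large enough $k_0$ the change is therefore at most $a/2$, and $a\ge2$. It follows that $\log B(f)\ge N\log2+a/2$. The number of terms follows from equation 4, as $k\le\sigma^2\le N$. ∎

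Choose $k=\lfloor\log M/(6\log eN)\rfloor$. For these machines and $N^C\le M\le e^{\sigma^2}$, with $C$ a large absolute constant, the best gain with $M$ signed terms lies between constant multiples of

$$\sigma\sqrt{\log M/\log N}\qquad\text{and}\qquad\sigma\sqrt{\log M}. \tag{18}$$

We have not removed the factor $\sqrt{\log N}$ between them.

## 5 DENSE NETWORKS AND THE SK-MODEL

A tree network can represent a chain exactly, so theorem 1 cannot extend to it for all weights. A weaker form holds when the weights are spread over the whole network.

**Theorem 3.** *Suppose that $\sum_{i<j}w_{ij}^4\le A^4$ with $A\ge1$. The thresholds are arbitrary. Let $\nu$ be $\kappa$-dominated by $f$, with $\kappa\ge2$. Put $L=\log(\kappa M)$ if $f$ is a tree network of bond dimension $M$, and $L=\log(\kappa M\Gamma)$ if $f$ is a circuit with $M$ gates and cancellation $\Gamma$. Then, for an absolute constant $C$,*

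$$\mathcal L(\nu)\le F_{\rm MF}+CAN\,(L/N)^{1/16}. \tag{19}$$

*If $f$ is a minorant, the same bound with $\kappa=2$ holds for $\log B(f)$.*

*Proof.* We first derive a block version of equation 8. Partition the neurons into blocks $V_a$, and let $\sigma_{\rm in}^2$ be the sum of $w_{ij}^2$ over pairs in a common block. We claim that for every $\nu$ and $0<\delta\le\frac12$,

$$\mathcal L(\nu)\le F_{\rm MF}+\delta N+\sigma_{\rm in}\sqrt{\frac N\delta}+\frac\sigma\delta\sqrt{\sum_aI_\nu(V_a)}. \tag{20}$$

Use equation 13 with $p_i=t+u_a$ for $i\in V_a$, where $t$ and the $u_a$ are independent and uniform on $[0,\delta]$. Since

$$S(X)\le|T|\log2+\sum_iS(X_i\mid X_{T\setminus i}),$$

the entropy term averages to at most $\delta N$.

The sum of $2I_{ij}$ over pairs inside $V_a$ equals $-\partial^2\Phi/\partial u_a^2$. As $\partial\Phi/\partial u_a$ lies between $0$ and $|V_a|\log2$, this sum averages to at most $|V_a|/\delta$.

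For pairs leaving $V_a$, fix all $u_b$ with $b\ne a$. Regard $\Phi$ as a function of $t$ and of the probability $r=t+u_a$ used on $V_a$. Then

$$\sum_{i\in V_a,\,j\notin V_a}I_{ij}=-\partial_r\partial_t\Phi.$$

The pair $(r,t)$ has density at most $\delta^{-2}$ on $[0,1]\times[0,\delta]$. The integral of $-\partial_r\partial_t\Phi$ over this rectangle is

$$[\Phi(1,0)-\Phi(0,0)]-[\Phi(1,\delta)-\Phi(0,\delta)]\le S(X_{V_a})-S(X_{V_a}\mid X_{V_a^c})=I_\nu(V_a).$$

Indeed, each bracket is an average entropy of $X_{V_a}$ given some neurons outside $V_a$. Summing over $a$ counts each pair between blocks twice. Cauchy-Schwarz, applied separately to the two kinds of pairs, now gives equation 20.

*Choice of blocks.* Let $1\le k\le2N$ be an integer. Consider a rooted tree with the neurons as leaves and at most two children per node. Repeatedly detach a lowest node that has at least $N/k$ remaining leaves in its subtree. This happens at most $k$ times and produces at most $k+1$ blocks, each of size at most $2N/k$. At most $N^2/k$ pairs share a block, so Cauchy-Schwarz gives

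$$\sigma_{\rm in}^2\le A^2N/\sqrt k,\qquad\sigma^2\le A^2N. \tag{21}$$

*Tree networks.* Root the tree in the middle of an edge and choose blocks as above. The complement of a block is a disjoint union of at most $k$ sets, each being one side of an edge. For each such set, $f$ is fixed by a projection of rank at most $M$ acting on those variables. These projections commute, so $\operatorname{rank}_{V_a}f\le M^k$. Lemma 1 gives $\sum_aI_\nu(V_a)\le2k^2L$.

*Circuits.* Expand $f^{\rm abs}$ over parse trees, which select one child at every sum gate reached and both children at every product gate. The procedure above chooses a set $Y$ of at most $k$ gates in each parse tree. The blocks are determined by the sets of neurons of these gates. The number $J$ of sets $Y$ that occur is at most $(M+1)^k\le e^{kL}$.

Let $g_Y$ be the sum of the terms of all parse trees containing $Y$. The pieces of a parse tree between these gates can be chosen independently, so $g_Y$ is a product over the blocks. Also $g_Y\le f^{\rm abs}\le\sum_Yg_Y$. Discard any $g_Y$ that vanishes identically and normalize the others to distributions $\rho_Y$. Then $\nu\le\kappa\Gamma\sum_Y\rho_Y$.

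Assign each state $s$ to one $Y$ that maximizes $\rho_Y(s)$. Let $\pi_Y$ be the $\nu$-probability of the states assigned to $Y$, and let $\nu_Y$ be the conditional distribution. Then $\nu_Y\le(\kappa\Gamma J/\pi_Y)\rho_Y$, and hence

$$\sum_Y\pi_Y\,\mathrm{KL}(\nu_Y\|\rho_Y)\le\log(\kappa\Gamma J^2)\le3kL.$$

Each $I_{\nu_Y}(V_a)$ is at most $\mathrm{KL}(\nu_Y\|\rho_Y)$, so their sum over blocks averages to at most $6k^2L$. Moreover $\mathcal L(\nu)\le\sum_Y\pi_Y\mathcal L(\nu_Y)+\log J$. We apply equation 20 to each $\nu_Y$ and average.

In both cases we arrive at

$$\mathcal L(\nu)-F_{\rm MF}\le kL+\delta N+\frac{AN}{k^{1/4}\delta^{1/2}}+\frac{Ak\sqrt{6NL}}\delta. \tag{22}$$

Let $\alpha=L/N$. If $\alpha<1$, take $\delta=\alpha^{1/16}/2$ and $k=\lceil\alpha^{-3/8}\rceil$. Here $k\le2N$ because $L\ge\log2$. Every term is then $O(AN\alpha^{1/16})$. If $\alpha\ge1$, use $\mathcal L(\nu)\le\max H+N\log2\le F_{\rm MF}+N\log2$. The statement about minorants follows from lemma 1. ∎

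To turn these limits into errors, we compare them with the gap that has to be closed.

**Theorem 4.** *For every $A\ge1$ there is a $c>0$ such that the following holds when $N\ge1/c$. Suppose that*

$$\|w\|\le A,\qquad\sum_i\theta_i^2\le A^2N,\qquad\sigma^2\ge N/A. \tag{23}$$

*Then every signed expansion $f$ with at most $e^{cN}$ terms satisfies*

$$f\le e^H\ \Rightarrow\ \sum_sf(s)\le e^{-cN}Z,\qquad f\ge e^H\ \Rightarrow\ \sum_sf(s)\ge e^{cN}Z. \tag{24}$$

*If also $\sum_{i<j}w_{ij}^4\le A^4$, the same holds for tree networks with $M\le e^{cN}$ and for circuits with $M\Gamma\le e^{cN}$.*

*Proof.* A maximizer $m$ in equation 2 is interior, since $S_1$ has infinite slope at $\pm1$. It obeys the mean field equations $m_i=\tanh h_i$ with $h=\theta+wm$. For the factorized distribution $q$ with these means,

$$Z=e^{F_{\rm MF}}\,\mathbb E_qe^Q,\qquad Q=\sum_{i<j}w_{ij}(s_i-m_i)(s_j-m_j). \tag{25}$$

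We have $\sum_ih_i^2\le4A^2N$, so at most $N/(2A^3)$ neurons have $h_i^2>8A^5$. Each row of $w$ has squared norm at most $A^2$. Removing these neurons therefore removes at most $N/(2A)$ from $\sigma^2$. The remaining means are bounded away from $\pm1$, and the appendix gives

$$\log Z\ge F_{\rm MF}+c_0N,\qquad c_0=c_0(A)>0. \tag{26}$$

Let $\nu$ be $\kappa$-dominated by $f$, with $\kappa=2e^{cN}$. For a signed expansion, $I(\nu)\le3cN$. In the other two cases, $L\le3cN$. Since $\sigma^2\le A^2N$, theorems 1 and 3 give $\mathcal L(\nu)\le F_{\rm MF}+c_0N/2$ once $c\le c_0/2$ is small enough.

The first implication now follows from lemma 1, being trivial if $\sum_sf(s)\le0$. If the second failed, the distribution $e^H/Z$ would be $\kappa$-dominated by $f$. Its variational bound equals $\log Z$, contradicting equation 26. ∎

In the SK-model (Sherrington and Kirkpatrick, 1975), the weights are independent centered Gaussians of variance $\beta^2/N$. We allow independent centered Gaussian thresholds of any fixed variance. Then $\|w\|\to2\beta$, $\sigma^2/N\to\beta^2/2$ and $\sum_{i<j}w_{ij}^4\to3\beta^4/2$ in probability. For every fixed $\beta>0$, all hypotheses of theorem 4 thus hold for some $A$ with probability tending to one. The function $f$, including its tree or circuit, may be chosen after seeing the weights.

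This is the model used in the experiments of (Leisink and Kappen, 2002). By section 2, their bounds gain only $o(N)$ whenever the order is $o(N)$. This remains true with any quadratic reference and quadratic state dependent parameters on a common graph of treewidth $o(N)$. The gap to be closed is of order $N$.

These limits concern the representation of the bound. They do not say that $Z$ is hard to estimate by other means; see (Bencs et al., 2025) for high temperatures. Nor do they apply to all variational bounds, since the two-layer distribution in the appendix already gains an amount of order $N$. General circuits with exponentially large cancellation remain open.

## 6 EXTENSION TO OTHER GRAPHICAL MODELS

Section 3 made no assumption on $H$. Theorem 1 also has a general version, in which $\sigma$ is replaced by a bound on the gradient. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 5.** *Let $H$ be any real function of $N$ binary neurons. Suppose that $|\nabla H(s)-\theta|\le G$ for some vector $\theta$ and all states $s$. Then every distribution $\nu$ satisfies*

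$$\mathcal L(\nu)\le F_{\rm MF}+16G\sqrt{I(\nu)}+I(\nu). \tag{27}$$

*A minorant that is a signed expansion with $M$ terms has gain at most $16G\sqrt{\log2M}+\log2M$.*

*Proof.* We use the notation of theorem 1 and write $I=I(\nu)$. Let $H_0(s)=H(s)-\theta\cdot s$. By multilinearity, $|\nabla H_0|\le G$ on the whole cube $[-1,1]^N$. If $T\subseteq T'$ are random sets with inclusion probabilities $p\le p'$, then Pinsker's inequality and equation 11 give

$$\mathbb E|m^{T'}-m^T|^2\le2(\phi'(p)-\phi'(p')). \tag{28}$$

From now on $T$ is uniform. Let $y\in[-1,1]^T$ be any function of $T$ and $X_T$. We claim that

$$\big|\mathbb EH_0(y,X_{T^c})-\mathbb EH_0(y,m^T_{T^c})\big|\le2G\sqrt I. \tag{29}$$

Form $T_t$ by adding each neuron outside $T$ independently with probability $t$. Let $z^t$ equal $y$ on $T$, $X$ on $T_t\setminus T$, and $m^T$ elsewhere. Then

$$\frac d{dt}\mathbb EH_0(z^t)=\mathbb E\sum_{i\notin T}\partial_iH_0(z^t)\,(X_i-m_i^T).$$

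The factor $\partial_iH_0(z^t)$ depends on $X$ only through $X_{T_t\setminus i}$. We may therefore replace $X_i$ by $m_i^{T_t}$, and the derivative is at most $G\,\mathbb E|m^{T_t}-m^T|$ in absolute value. Furthermore,

$$\int_0^1\Big(\phi'(\tfrac12)-\phi'(\tfrac{1+t}2)\Big)dt=2\int_{1/2}^1(1-u)D(u)\,du\le2I.$$

Together with equation 28 and Cauchy-Schwarz, this proves equation 29.

Next let $U$ be another uniform set, independent of $T$. Equation 14 gives $\phi'(\frac14)-\phi'(\frac12)\le4I$. Apply equation 28 to each consecutive pair in the sequence $T,\ T\cap U,\ U,\ U\cap T^c,\ T^c$. This yields

$$\mathbb E|m^T-m^{T^c}|\le4\sqrt{8I}\le12\sqrt I. \tag{30}$$

We now pass from $X$ to $m^{T^c}$ in three steps:

$$(X_T,X_{T^c})\ \to\ (X_T,m^T_{T^c})\ \to\ (X_T,m^{T^c}_{T^c})\ \to\ (m^{T^c}_T,m^{T^c}_{T^c}).$$

The first step changes $\mathbb EH_0$ by at most $2G\sqrt I$, by equation 29. So does the third, with $T$ and $T^c$ exchanged. The second changes it by at most $12G\sqrt I$, by equation 30.

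The linear part of $H$ has the same expectation at both ends. Finally, equations 14 and 15 give $\mathbb E\sum_iS_1(m_i^{T^c})=\phi'(\frac12)\ge S(\nu)-I$. Inserting $m^{T^c}$ in equation 2 proves equation 27, and lemma 1 gives the last claim. ∎

Consider a Markov network $H=\sum_p\psi_p$ with $|\psi_p|\le b$, in which each neuron occurs in at most $d$ potentials. We can take $G=bd\sqrt N$, whatever the size of the potentials. For fixed $b$ and $d$, a signed expansion must then have exponentially many terms to gain an amount proportional to $N$.

## APPENDIX

Here we prove the estimate used in theorems 2 and 4. Let $q$ be factorized with means $m_i\in(-1,1)$, let $Q$ be as in equation 25, and let $\|w\|\le A$. Suppose that $|m_i|\le1-\gamma$ on a set $U$, where $\gamma>0$. Write $\sigma_U^2$ for the sum of $w_{ij}^2$ over pairs in $U$. We show that for $0\le\lambda\le1$,

$$\log\mathbb E_qe^{\lambda Q}\ge\frac{\eta\gamma}{4(1+3A)}\,\lambda^2\sigma_U^2,\qquad\eta=\frac\gamma{2+A\gamma}. \tag{31}$$

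For $A=\gamma=1$ the constant is $1/48$.

A random split shows that $U$ has a partition $U_1,U_2$ with at least half of $\sigma_U^2$ between the parts. For $j\in U_2$ put

$$u_j=\sum_{i\in U_1}w_{ij}(s_i-m_i),\qquad d_j=\eta\lambda\tanh u_j,$$

and put $d_j=0$ elsewhere. Define $\nu$ by first drawing the neurons outside $U_2$ from $q$. Then draw those in $U_2$ independently with means $m_j+d_j$, which is possible since $|d_j|\le\gamma$.

The conditional divergence from $q$ at neuron $j\in U_2$ is at most the chi-square divergence $d_j^2/(1-m_j^2)\le d_j^2/\gamma$. Also

$$\mathbb E_\nu Q=\mathbb E\Big(\sum_{j\in U_2}u_jd_j+\tfrac12d^\top wd\Big).$$

The variational inequality therefore gives

$$\begin{aligned}\log\mathbb E_qe^{\lambda Q}&\ge\lambda\mathbb E_\nu Q-\mathrm{KL}(\nu\|q)\\&\ge\sum_{j\in U_2}\mathbb E\Big(\lambda u_jd_j-\Big(\frac A2+\frac1\gamma\Big)d_j^2\Big)\ge\frac{\eta\lambda^2}2\sum_{j\in U_2}\mathbb E\,u_j\tanh u_j.\end{aligned}$$

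The last step uses $\eta(A/2+1/\gamma)=\frac12$ and $\tanh^2u\le u\tanh u$.

Let $v_j=\mathbb Eu_j^2\le A^2$. The summands of $u_j$ are independent, centered and bounded by $2A$. Hence $\mathbb Eu_j^4\le3v_j^2+4A^2v_j\le7A^2v_j$, and so $\mathbb E|u_j|^3\le3Av_j$. Since $u\tanh u\ge u^2/(1+|u|)$, Cauchy-Schwarz gives, for $v_j>0$,

$$\mathbb E\,u_j\tanh u_j\ge\frac{v_j^2}{v_j+\mathbb E|u_j|^3}\ge\frac{v_j}{1+3A}.$$

Finally $\sum_jv_j\ge\gamma\sigma_U^2/2$, which proves equation 31.
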